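# Doubly robust causal inference with a small survey and a large non-probability sample: the minimax rate and the sharp sparsity threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-probability sample of size $n_B$ can be combined with a designed survey of size $n_A$ to estimate a population average treatment effect (ATE). Du, Shi, Zeng and Mukherjee (2024) proved doubly robust asymptotic normality for a fixed number $d$ of covariates and comparable sample sizes. We let $d$ grow and leave $n_A/n_B$ unrestricted. Either the outcome models or the selection and treatment models are assumed correct and $s$-sparse. We do not know which, and the remaining nuisance functions need only be bounded. We construct an estimator that supports normal inference at rate $(n_A\wedge n_B)^{-1/2}$ whenever
$$s\log(d\vee n_B)=o\big(\sqrt{n_B}\vee n_B/n_A\big).$$
The size of the survey therefore does not limit the number of active selection variables, which may even exceed $n_A$. No eigenvalue condition on the covariates is needed. In the usual high-dimensional range, we determine the minimax rate for all ratios $n_A/n_B$ and show that the threshold is sharp. The estimator uses a search over sparse models.

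## 1 Introduction

Electronic health records contain treatments, outcomes and detailed covariates for very many patients. Entry into such a database follows no known design, so effects estimated from it need not apply to the target population. A probability survey can correct this selection bias even if it records covariates only (Chen et al., 2020; Yang et al., 2020). Surveys are expensive, however, and are often far smaller than the database.

Du et al. (2024) proposed a doubly robust (DR) estimator of the ATE for this setting by penalizing the bias-reduced equations of Vermeulen and Vansteelandt (2015). Their Theorem 3 gives asymptotic normality when either the outcome models or the weighting models (selection and treatment) are correct. The argument treats $d$ as fixed and takes both sample sizes proportional to the population size $N$.

More is known about high-dimensional covariates in related problems. Tan (2020) and Smucler et al. (2019) allow one misspecified model, provided that its fitted coefficients have a sparse limit. Zhou et al. (2022) take this approach under covariate shift. Zhang et al. (2023) take it when the sample without outcomes is much the larger one. Athey et al. (2018) and Wang and Shah (2024) need only one sparse model, but it must be named in advance.

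The closest result is that of Liu, Wang and Wang (2023). For one sample of size $n$, they obtain normality when either model is correct with $s\log d=o(\sqrt n)$ and the other is arbitrary. For general function classes, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) give sharp rates in the partial linear model. These results involve a single sample size. Their counterpart here is $n_A\asymp n_B$, and thinning the larger sample to reach that case leads to the condition $s\log d=o(\sqrt{n_*})$, where $n_*=n_A\wedge n_B$.

We show that this condition is far from necessary when the survey is small. Write $D=s\log(d\vee n_B)$. Our first contribution is the minimax rate
$$R=\frac1{\sqrt{n_*}}+\Big(1\wedge\frac D{n_B}\Big)^{1/2}\Big(1\wedge\frac D{n_*}\Big)^{1/2}.\tag{1}$$
When all models are correct and estimable, the product of nuisance errors (Chernozhukov et al., 2018) suggests the second term. We prove that it survives arbitrary misspecification of either side, remains attainable when $D\gg n_A$, and cannot be improved.

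Our second contribution is uniformly valid inference when $D=o(\sqrt{n_B}\vee n_B/n_A)$. If $n_B=n_A^{p}$, the permitted order of $D$ rises from $n_A^{1/2}$ to $n_A^{p/2}$ for $1\le p\le2$, and to $n_A^{p-1}$ for $p\ge2$.

Section 2 presents the method and Section 3 its computation. Section 4 states the upper and lower bounds, and Section 5 discusses limitations. Proofs are in the supplementary materials.

## 2 Proposed method

The population consists of $N$ independent copies of $Z=(X,I_A,I_B,T,Y)$, where $X\in\mathbb R^d$ includes an intercept and $T$ is binary. As in Du et al. (2024), $N$ is known and the samples are disjoint, so $I_AI_B=0$. If $I_A=1$, we observe $X$ and the weight $d_A=1/P(I_A=1\mid X)$. If $I_B=1$, we observe $(X,T,Y)$. The target is $\theta_0=E\{Y(1)-Y(0)\}$.

The nominal sample sizes $n_A,n_B$ are known integers in $[3,N]$. Put
$$q=n_B/N,\qquad \Lambda=d\vee n_B,\qquad L=\log\Lambda .$$

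### 2.1 Identification

**Assumption 1.** We have $Y=Y(T)$, and for $t=0,1$, $Y(t)\perp T\mid(X,I_B=1)$ and $Y(t)\perp I_B\mid X$.

Define
$$J_t=\frac{I_B1(T=t)}q,\qquad g_t(X)=E(Y\mid X,I_B=1,T=t),\qquad w_t(X)=\frac1{E(J_t\mid X)}.$$

**Assumption 2.** For a known constant $M\ge4$, almost surely:

(a) $n_Ad_A/N$, $w_0(X)$ and $w_1(X)$ lie in $[1/M,M]$;

(b) $E(Y^4\mid X,I_B=1,T=t)\le M^4$ for $t=0,1$.

In addition, $EX_j^2\le1$ for every $j$.

These assumptions give $|g_t|\le M$ and $\theta_0=E\{g_1(X)-g_0(X)\}$. The sampling fractions may vanish at any rate. Below, $C$ denotes constants depending only on $M$.

### 2.2 Existing estimators

The working models are
$$P(I_B=1\mid X)=\operatorname{expit}(\log q+X^\top\alpha),\qquad P(T=1\mid X,I_B=1)=\operatorname{expit}(X^\top\tau),$$
$$g_1(X)=G(X^\top\beta),\qquad g_0(X)=G(X^\top\gamma),$$
where $G$ is a known $M$-Lipschitz link. Call a model *$s$-correct* if it holds with at most $s$ nonzero coefficients, each in $[-\Lambda,\Lambda]$. Let $\mathcal P(s)$ contain the laws satisfying Assumptions 1 and 2 for which both outcome models, or both weighting models, are $s$-correct.

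Given functions $g'=(g_0',g_1')$ and $w'=(w_0',w_1')$, the DR estimator averages
$$\phi(Z;g',w')=\sum_{t=0}^1(2t-1)\big[I_Ad_A\,g_t'(X)+J_tw_t'(X)\{Y-g_t'(X)\}\big].$$
Write $\langle f,h\rangle_t=E\{J_tf(X)h(X)\}$, with norm $\|\cdot\|_t$. Since $Ef(X)=\langle w_t,f\rangle_t$,
$$E\phi(Z;g',w')-\theta_0=-\sum_{t=0}^1(2t-1)\langle w_t'-w_t,\ g_t'-g_t\rangle_t.\tag{2}$$

### 2.3 Estimating nuisance parameters

Order the population at random and divide it into folds $\mathcal I_1,\mathcal I_2,\mathcal I_3$. The first two have size $N_1=\rho N$, where $0<\rho\le1/4$, and the third has size $N_3=N-2N_1$. Unsampled units enter only through their number. Fix an integer $K\ge1$, the largest sparsity to be searched, and define
$$a_k=\Big(\frac{kL}{\rho n_B}\Big)^{1/2},\qquad b_k=\Big(\frac{kL}{\rho n_*}\Big)^{1/2}.$$

We treat each arm separately and drop $t$ from inner products. Let $\Theta_k$ be the set of $k$-sparse vectors with entries in $\Lambda^{-2}\mathbb Z\cap[-\Lambda,\Lambda]$. Let $\mathcal G_k$ consist of the working outcome functions with coefficients in $\Theta_k$, truncated to $[-M,M]$. Let $\mathcal W_k$ consist of the working versions of $w_t$ with $\alpha,\tau\in\Theta_k$, truncated to $[1/M,M]$. One procedure is applied to the following two problems.

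| Problem | Target $h^*$ | Range | Candidates $\mathcal H_k$ | Rate $\epsilon_k$ | Score $\xi(Z;f,h)$ |
|---|---|---|---|---|---|
| Outcome | $g_t$ | $[-M,M]$ | $\mathcal G_k$ | $a_k$ | $J_tf(X)\{Y-h(X)\}$ |
| Weight | $w_t$ | $[1/M,M]$ | $\mathcal W_k$ | $b_k$ | $f(X)\{I_Ad_A-J_th(X)\}$ |

In both problems, $E\xi(Z;f,h)=\langle f,h^*-h\rangle$. Bias-reduced estimation uses these scores with $f$ equal to the gradient of the other working model. Linearizing the weighting models leaves a remainder of order $b_s^2$, and making it negligible requires $D=o(\sqrt{n_*})$.

We avoid that remainder by using differences in place of gradients:
$$\mathcal D_k=(\mathcal G_k-\mathcal G_k)\cup(\mathcal W_k-\mathcal W_k)\cup\{wh:\ w\in\mathcal W_k,\ h\in\mathcal G_k\cup\{1\}\}.$$
The products serve only to bound the variance from below. The first fold provides the normalization
$$\nu_k(f)^2=\frac2{N_1}\sum_{i\in\mathcal I_1}J_{t,i}f(X_i)^2+46M^4a_k^2,\qquad \mathcal F_j=\{\pm f/\nu_k(f):\ k\le j,\ f\in\mathcal D_k\}.$$
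Let $\psi$ denote truncation to $[-1,1]$, and put $\eta_j=jL/(N_1\epsilon_j)$. On the second fold, compute
$$U_j(f,h)=\frac1{N_1\eta_j}\sum_{i\in\mathcal I_2}\psi\{\eta_j\xi(Z_i;f,h)\}.$$
A candidate $h\in\mathcal H_k$ is *admissible at level $k$* if
$$\max_{f\in\mathcal F_j}|U_j(f,h)|\le8M^2\epsilon_j\qquad(j=k,\dots,K).\tag{3}$$

Let $\hat h$ be an admissible candidate at the smallest possible level $k\le K$, with ties broken in a fixed order. If there is none, let $\hat h$ be the output of Algorithm 1 below. This defines $\hat g_t$ and $\hat w_t$. With $\hat\phi=\phi(\cdot\,;\hat g,\hat w)$, the estimators of the ATE and of its scaled variance are
$$\hat\theta=\frac1{N_3}\sum_{i\in\mathcal I_3}\hat\phi(Z_i),\qquad \hat V=\frac{n_*}{N_3^2}\sum_{i\in\mathcal I_3}\{\hat\phi(Z_i)-\hat\theta\}^2.$$

The fit $\hat g_t$ does not use the survey. It is balanced against every sparse weighting error at the precision of sample $B$, however inaccurate $\hat w_t$ may be.

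**Remark 1.** Balancing over a function class follows Hirshberg and Wager (2021) and, for localized difference classes, Gu et al. (2026). Liu et al. (2023) calibrate both nuisance functions and keep a preliminary fit that already meets the constraints. The use of outcome balance against all candidate weights, without data from the target, is due to Kim et al. (2022); see also Kern et al. (2024).

## 3 Computation

A misspecified model may contain no admissible candidate. We then need a bounded function that is balanced in the population, although $h^*$ has no structure. Label the second fold $Z_1,\dots,Z_{N_1}$.

**Algorithm 1.** Set $S_0(f)=0$ for $f\in\mathcal F_K$. For $i=1,\dots,N_1$:

1. Form $F_i=\sum_{f\in\mathcal F_K}e^{S_{i-1}(f)}f$.
2. Let $h_i(x)$ be the upper end of the range if $F_i(x)>0$, and the lower end otherwise.
3. Set $S_i(f)=S_{i-1}(f)+\psi\{\eta_K\xi(Z_i;f,h_i)\}$.

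Return $\bar h=N_1^{-1}\sum_ih_i$.

This is the exponential-weights method for online multiaccuracy (Gupta et al., 2022; Okoroafor et al., 2025). We truncate its scores in the manner of Catoni (2012), so that only second moments matter.

The full procedure examines $\Lambda^{O(K)}$ functions. There is a polynomial-time variant if good pilot fits are supplied. Suppose that the first fold gives pilots $\tilde g_t,\tilde w_t$ in the prescribed ranges. Suppose it also gives functions $\Gamma=(\Gamma_1,\dots,\Gamma_{3d})$, such as scaled model gradients at the pilots, with $\|v^\top\Gamma\|\le|v|_2$ for all $s$-sparse $v$, where $s\le d$. Keep a pilot $\tilde h$ if the $s$ largest values of $|U_1(\Gamma_j,\tilde h)|$ have Euclidean norm at most $8M^2\epsilon_s$. Otherwise run Algorithm 1 with $K=1$ and test functions $\pm\Gamma_j$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and condition on the first fold. Suppose that in each arm at least one pilot satisfies, for some $v$,*
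$$\|\tilde h-h^*\|\le M^2\epsilon_s,\qquad E|\tilde h-h^*-v^\top\Gamma|\le r,\qquad |v|_2+|v|_1/\sqrt s\le M^2(\epsilon_s\wedge1).$$
*With probability at least $1-10\Lambda^{-2}$, the bias (2) of this variant is at most $C\{a_s(b_s\wedge1)+r\}$ in absolute value.*

The pilot conditions are assumptions of the kind usually made for lasso fits, and no other result uses them. An outcome pilot with Taylor remainder $r=O(a_s^2)$ attains the bias bound of the full procedure. A weight pilot with $r\asymp b_s^2$ does not when $n_A\ll n_B$.

## 4 Asymptotic properties

### 4.1 Properties of the nuisance estimators

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for both arms and both problems with probability at least $1-10\Lambda^{-2}$.*

*(a) Whether or not any working model is correct,*
$$|\langle f,\hat h-h^*\rangle|\le C\epsilon_K(\|f\|+a_k)\qquad(k\le K,\ f\in\mathcal D_k).$$

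*(b) If the models for $h^*$ are $s$-correct and $s\le K$, then $\hat h\in\mathcal H_s$ and $\|\hat h-h^*\|\le C\epsilon_s$.*

*(c) If the law belongs to $\mathcal P(s)$ and $s\le K$, then*
$$|\langle\hat w_t-w_t,\ \hat g_t-g_t\rangle|\le Ca_K(b_s\wedge1).$$

The bound in (c) is a product of two estimation rates, even though one fit may be inconsistent and need not have a limit.

### 4.2 Asymptotic properties of the DR estimator

**Theorem 2.** *For $s\le K$,*
$$\sup_{\mathcal P(s)}\{E(\hat\theta-\theta_0)^2\}^{1/2}\le C\big[n_*^{-1/2}+\min\{1,\ a_K(b_s\wedge1)\}\big].$$
*For $K=s$ and $\rho\ge1/8$, the right side is at most $CR$, with $R$ defined in (1).*

For inference, let $n_*\to\infty$ with $M$ fixed. All other quantities may vary. Put
$$V=\frac{n_*}{N_3}\operatorname{Var}\{\hat\phi(Z)\mid\text{first two folds}\},\qquad \zeta=\sqrt{n_*}\,a_K(b_s\wedge1).$$
The next condition prevents $V$ from vanishing. It is needed for exact, as opposed to conservative, coverage.

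**Assumption 3.** For a fixed $c_0>0$, $\operatorname{Var}(Y\mid X,I_B=1,T=1)\ge c_0$. Moreover, either $n_A\ge c_0n_B$, or $|E\{h(g_1-g_0)\}|\ge c_0$ for some $h\in\mathcal G_s\cup\{1\}$.

The last alternative holds, for example, if $|\theta_0|\ge c_0$.

**Theorem 3.** *Suppose that $s\le K$ and $\zeta\to0$. The following hold uniformly over the indicated laws.*

*(a) On $\mathcal P(s)$, $V\le C$ and $\hat V-V\to0$ in probability. For fixed $v_0>0$ and $\delta\in(0,1)$, the interval*
$$\hat\theta\pm z_{1-\delta/2}\{(\hat V\vee v_0)/n_*\}^{1/2}$$
*has coverage at least $1-\delta-o(1)$.*

*(b) On the laws in $\mathcal P(s)$ that satisfy Assumption 3,*
$$\sqrt{n_*}\,(\hat\theta-\theta_0)/\hat V^{1/2}\xrightarrow{d}N(0,1).$$

*(c) If all working models are $s$-correct and $\rho\to0$, then*
$$\hat\theta=N^{-1}\sum_{i=1}^N\phi(Z_i;g,w)+o_p(n_*^{-1/2}).$$

*In particular, $\zeta\to0$ if*
$$D=o\big(\sqrt{n_B}\vee n_B/n_A\big),\tag{4}$$
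*$K=s$, and $\rho$ is bounded away from zero or tends to zero slowly enough.*

Part (c) shows that $\hat\theta$ then matches the DR estimator that uses the true nuisance functions and all the data.

**Remark 2.** The sparsity need not be known. Take $K=\lceil\sqrt{n_B}/L\rceil$ and $\rho\ge1/8$. If $D\le\sqrt{n_B}$, then $s\le K$ and $\zeta\le8(2D/\sqrt{n_B})^{1/2}$. This single choice gives (a) and (b) whenever $D=o(\sqrt{n_B})$, however slowly $n_A$ grows.

### 4.3 A matching lower bound

Let $\mathcal P_0(s)\subset\mathcal P(s)$ contain the laws for which *all* working models are $s$-correct and Assumption 3 holds with $c_0=1/5$.

**Theorem 4.** *Let $G$ be the identity or $\operatorname{expit}$, and fix $\kappa\in(0,1)$. Suppose that $s\ge2$, $d\ge s^2\Lambda^\kappa$ and $n_A+n_B\le N/2$. There are $c,\Lambda_0>0$, depending only on $\kappa$, such that for $\Lambda\ge\Lambda_0$,*
$$\inf_{\tilde\theta}\sup_{P\in\mathcal P_0(s)}P(|\tilde\theta-\theta_0|\ge cR)\ge3/8.$$
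*Any interval with coverage at least $3/4$ on $\mathcal P_0(s)$ has length at least $cR$ with probability at least $1/4$ under some law in that class.*

In this range of $d$, Theorems 2 and 4 show that $R$ is the minimax rate on both $\mathcal P(s)$ and $\mathcal P_0(s)$. Double robustness thus costs only a constant factor. As $n_*\to\infty$, uniform $\sqrt{n_*}$-consistency is possible if and only if $D=O(\sqrt{n_B}\vee n_B/n_A)$.

## 5 Conclusion

A small survey limits the precision of the estimated ATE, but it does not limit the sparsity under which DR inference is possible. Sample $B$ alone can balance the outcome fit against all sparse weighting errors. This yields the rate (1) and the threshold (4).

The results have limitations. They concern a new estimator, rather than the SCAD estimator of Du et al. (2024), and require bounded regression functions and weights. The constants are conservative, and no numerical study is offered. Units enter the survey independently, so clustered designs are not covered. Finally, we do not know whether (4) is attainable in polynomial time when only the weighting models are correct.

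# Supplementary materials

## S1 Proof of theorems

### S1.1 Proof of Theorem 1

**Step 0: counting and rounding.** Since $\Lambda\ge3$, we have $|\Theta_k|\le\{d(2\Lambda^3+1)\}^k\le\Lambda^{5k}$. Hence
$$|\mathcal H_k|\le\Lambda^{10k},\qquad|\mathcal D_k|\le1.1\Lambda^{20k},\qquad|\mathcal F_k|\le\Lambda^{21k}.$$
These classes increase with $k$, and members of $\mathcal D_k$ are bounded by $M^2$.

Suppose that the models for $h^*$ are $s$-correct, and round their coefficients to obtain $h^\circ\in\mathcal H_s$. Each linear predictor changes by at most $d/(2\Lambda^2)\le1/(2\Lambda)$ in $L_2(P)$. The truncated outcome link is $M$-Lipschitz. The logarithm of the working weight is 1-Lipschitz in each predictor, and the truncated exponential is $M$-Lipschitz. Since $\|f\|^2\le MEf^2$,
$$\|h^\circ-h^*\|\le M^2/\Lambda\le M^2\epsilon_1.\tag{S1}$$

**Step 1: the normalization.** If $0\le W\le B$, convexity gives
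$$Ee^{-W/B}\le e^{-EW/(2B)},\qquad Ee^{W/B}\le e^{2EW/B}.$$
With probability at least $1-2e^{-x}$, an average of $N_1$ independent copies therefore lies between $EW/2-Bx/N_1$ and $2EW+Bx/N_1$.

Take $W=J_tf^2$, $B=M^4/q$ and $x=23kL$, so that $Bx/N_1=23M^4a_k^2$. A union bound shows that, with probability at least $1-\Lambda^{-2}$,
$$\|f\|\le\nu_k(f)\le2\|f\|+10M^2a_k\qquad(k\le K,\ f\in\mathcal D_k).\tag{S2}$$
Condition on a first fold satisfying (S2). Every member of $\mathcal F_K$ then has norm at most one.

**Step 2: the estimating functions.** Let $h$ take values in the prescribed range. The outcome score satisfies $E\xi^2\le4M^2(N/n_B)\|f\|^2$. For the weight score, disjointness and $Ef^2\le M\|f\|^2$ give
$$E\xi^2=E(d_Af^2)+q^{-1}\|fh\|^2\le2M^2(N/n_*)\|f\|^2.$$
The function $\psi$ is odd and satisfies $e^{\psi(x)}\le1+x+x^2$ for all real $x$. Thus, in both problems and for $\|f\|\le1$,
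$$Ee^{\pm\psi\{\eta_j\xi(Z;f,h)\}}\le1\pm\eta_j\langle f,h^*-h\rangle+4M^2jL/N_1.\tag{S3}$$
As $N_1\eta_j\epsilon_j=jL$, Markov's inequality shows that
$$|U_j(f,h)-\langle f,h^*-h\rangle|\le7M^2\epsilon_j\tag{S4}$$
fails with probability at most $2\Lambda^{-3M^2j}\le2\Lambda^{-48j}$. So (S4) holds for all $j\le K$, $f\in\mathcal F_j$ and $h\in\mathcal H_j$ with probability at least $1-\Lambda^{-2}$.

**Step 3: Algorithm 1.** The function $h_i$ is determined before $Z_i$ is seen. Since $h^*$ lies in the prescribed range, $F_i(h^*-h_i)\le0$ almost surely, and hence $\langle F_i,h^*-h_i\rangle\le0$. By (S3),
$$E\Big\{\sum_fe^{S_i(f)}\,\Big|\,Z_1,\dots,Z_{i-1}\Big\}\le\Big(1+\frac{4M^2KL}{N_1}\Big)\sum_fe^{S_{i-1}(f)}.$$
It follows that $E\sum_fe^{S_{N_1}(f)}\le\Lambda^{(21+4M^2)K}$.

Put
$$Q(f)=\eta_K\sum_i\langle f,h^*-h_i\rangle=\frac{KL}{\epsilon_K}\langle f,h^*-\bar h\rangle.$$
Iterating (S3) with the minus sign gives $Ee^{Q(f)-S_{N_1}(f)}\le\Lambda^{4M^2K}$ for each $f$. By the Cauchy–Schwarz inequality,
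$$E\sum_fe^{Q(f)/2}\le\Big\{E\sum_fe^{S_{N_1}(f)}\Big\}^{1/2}\Big\{E\sum_fe^{Q(f)-S_{N_1}(f)}\Big\}^{1/2}\le\Lambda^{(21+4M^2)K}.$$
The class $\mathcal F_K$ is symmetric. Markov's inequality therefore gives, with probability at least $1-\Lambda^{-2}$,
$$\max_{f\in\mathcal F_K}|\langle f,h^*-\bar h\rangle|\le2(23+4M^2)\epsilon_K\le11M^2\epsilon_K.\tag{S5}$$

Over both arms and both problems, Steps 1–3 fail with probability at most $10\Lambda^{-2}$. We work on the complementary event.

**Step 4: parts (a) and (b).** If $\hat h$ is admissible, (3) and (S4) give $|\langle f,\hat h-h^*\rangle|\le15M^2\epsilon_K$ on $\mathcal F_K$. Otherwise (S5) applies. In either case, (S2) yields (a).

In the setting of (b), (S1) and (S4) show that $h^\circ$ is admissible at level $s$. So $\hat h$ is admissible at some level $k\le s$. It therefore belongs to $\mathcal H_s$ and satisfies (3) with $j=s$. For $f=\hat h-h^\circ\in\mathcal D_s$,
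$$\|f\|^2=\langle f,\hat h-h^*\rangle+\langle f,h^*-h^\circ\rangle\le16M^2\epsilon_s\nu_s(f)\le C\epsilon_s(\|f\|+a_s).$$
Since $a_s\le\epsilon_s$, we obtain $\|f\|\le C\epsilon_s$. Together with (S1), this proves (b).

**Step 5: part (c).** If $a_s>1$, then $a_K(b_s\wedge1)>1$ and the claim follows from boundedness. Assume $a_s\le1$, so that $a_s\le b_s\wedge1$. Replacing the correctly modelled function by its rounded version changes the inner product by at most $C/\Lambda\le Ca_K(b_s\wedge1)$.

Suppose that the weighting models are $s$-correct. Then $\hat w_t-w_t^\circ\in\mathcal D_s$ has norm at most $C(b_s\wedge1)$, by (b) and boundedness. Part (a) for the outcome problem gives the claim.

Suppose instead that the outcome models are $s$-correct. Then $\hat g_t-g_t^\circ\in\mathcal D_s$ has norm at most $Ca_s$. Part (a) for the weight problem bounds the inner product by $Cb_Ka_s=Ca_Kb_s$. The Cauchy–Schwarz inequality also bounds it by $Ca_s\le Ca_K$. The smaller of these bounds gives the claim. ∎

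### S1.2 Proof of Proposition 1

Write $|y|_{(s)}$ for the Euclidean norm of the $s$ largest entries of $y$ in absolute value. Let $\mu(h)$ have entries $\langle\Gamma_j,h^*-h\rangle$. Steps 2 and 3 apply at level one, because $\|\Gamma_j\|\le1$ and $6d\le\Lambda^{21}$. Since $\sqrt s\,\epsilon_1=\epsilon_s$, each final fit satisfies $|\mu(\hat h)|_{(s)}\le15M^2\epsilon_s$.

A pilot satisfying the hypothesis has
$$|\mu(\tilde h)|_{(s)}=\sup_{|y|_0\le s,\ |y|_2\le1}\langle y^\top\Gamma,h^*-\tilde h\rangle\le M^2\epsilon_s,$$
so it is kept, by (S4). Separating the $s$ largest entries of any vector $\mu$ from the rest gives
$$|v^\top\mu|\le(|v|_2+|v|_1/\sqrt s)\,|\mu|_{(s)}.$$
Apply this with $\mu$ taken from the other problem. An accurate weight pilot gives the bound $C\{a_s(b_s\wedge1)+r\}$. An accurate outcome pilot gives $C(a_sb_s+r)$, and also $Ca_s$ by the Cauchy–Schwarz inequality. ∎

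### S1.3 Proof of Theorem 2

Condition on the first two folds. The fits are always bounded, so Assumption 2 gives
$$E|\hat\phi|^p\le C(N/n_*)^{p-1}\qquad(p=1,2,3,4).\tag{S6}$$
As $N_3\ge N/2$, the conditional variance of $\hat\theta$ is at most $C/n_*$. By (2), its conditional bias is always at most $C$. On the event of Theorem 1, the bias is also at most $Ca_K(b_s\wedge1)$. The complementary event contributes at most $C\Lambda^{-2}\le C/n_*$ to the mean squared error.

For $K=s$, the inequality $a_s\le b_s$ gives $\min\{1,a_s(b_s\wedge1)\}=(a_s\wedge1)(b_s\wedge1)$. This is at most $8R$ when $\rho\ge1/8$. ∎

### S1.4 Proof of Theorem 3

Condition on the first two folds, within the event of Theorem 1. That event has probability tending to one uniformly. Put $S=\sqrt{n_*}(\hat\theta-E\hat\phi)$, which has mean zero and variance $V\le C$. By (2),
$$|\sqrt{n_*}(\hat\theta-\theta_0)-S|\le C\zeta.$$
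By (S6) and the Berry–Esseen inequality, when $V>0$,
$$\sup_x|P(S\le x\sqrt V)-\Phi(x)|\le CV^{-3/2}n_*^{-1/2}.$$
Moreover,
$$\hat V=\frac{n_*}{N_3^2}\sum_{i\in\mathcal I_3}\{\hat\phi(Z_i)-E\hat\phi\}^2-\frac{S^2}{N_3}.$$
The first term has mean $V$ and, by (S6), variance at most $C/n_*$. Hence $E|\hat V-V|\le Cn_*^{-1/2}$. For each fixed $c>0$, the studentized statistic is therefore asymptotically standard normal, uniformly on $\{V\ge c\}$.

**(a)** Write $z=z_{1-\delta/2}$ and take $c=\delta z^2v_0/4$. On $\{V\ge c\}$, the preceding conclusion gives coverage at least $1-\delta-o(1)$. On $\{V<c\}$, Chebyshev's inequality gives $P(|S|>z\sqrt{v_0}/2)\le\delta$, while $C\zeta\le z\sqrt{v_0}/2$ eventually. The coverage is then at least $1-\delta$.

**(b)** It suffices to bound $V$ away from zero. Conditioning on $(X,I_A,I_B,T)$ gives
$$\operatorname{Var}(\hat\phi)\ge c_0E(J_1^2\hat w_1^2)\ge c_0/(M^3q).$$
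Thus $V\ge c_0M^{-3}n_*/n_B$. This settles the case $n_A\ge c_1n_B$, for any fixed $c_1\in(0,c_0\wedge1)$.

Otherwise $n_*=n_A$, and Assumption 3 supplies a function $h$. Note that $a_s\le a_K\le\zeta\to0$, because $b_s\wedge1\ge n_*^{-1/2}$. We claim that
$$E\{h(\hat g_t-g_t)\}=\langle w_th,\hat g_t-g_t\rangle\to0.$$
If the outcome models are $s$-correct, this follows from Theorem 1(b). If the weighting models are $s$-correct, it follows from (S1) and Theorem 1(a) with $f=w_t^\circ h\in\mathcal D_s$.

Since $|h|\le M$, eventually $E(\hat g_1-\hat g_0)^2\ge c_0^2/(4M^2)$. Disjointness gives $E\hat\phi^2\ge E\{d_A(\hat g_1-\hat g_0)^2\}$, and $|E\hat\phi|\le C$. Therefore
$$V\ge\frac{c_0^2}{4M^3}-C\frac{n_A}N\ge\frac{c_0^2}{4M^3}-Cc_1.$$
This is positive for a sufficiently small $c_1$.

**(c)** Write $\phi_0=\phi(\cdot\,;g,w)$. Up to sign, arm $t$ contributes to $\hat\phi-\phi_0$ the term
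$$(I_Ad_A-J_t\hat w_t)(\hat g_t-g_t)+J_t(\hat w_t-w_t)(Y-g_t).$$
By Theorem 1(b) and the moment bounds in Step 2, its second moment is at most
$$CN(a_s^2/n_*+b_s^2/n_B)=2CNa_s^2/n_*.$$
So $\sqrt{n_*}$ times the third-fold average of $\hat\phi-\phi_0$ has mean $O(\zeta)$ and variance $O(a_s^2)$, both of which vanish. Unconditionally, the averages of $\phi_0$ over the third fold and over the population differ by a centred variable with variance
$$(N_3^{-1}-N^{-1})\operatorname{Var}(\phi_0)\le C\rho/n_*.$$
This proves (c).

Finally, for $K=s$,
$$\zeta\le\rho^{-1}\min\{D/\sqrt{n_B},\ (Dn_*/n_B)^{1/2}\}.$$
The minimum tends to zero under (4), since $\sqrt{n_B}\vee n_B/n_*=\sqrt{n_B}\vee n_B/n_A$. ∎

### S1.5 Proof of Theorem 4

We combine a prior on sparse supports, as in Cai and Guo (2017), with aligned perturbations of the two nuisance functions, as in Robins et al. (2009).

**Reduction to testing.** Consider the data distribution under one law in $\mathcal P_0(s)$, and a mixture of such distributions whose components share one ATE. Suppose that the two ATE values differ by $\Delta$, and that the $\chi^2$ divergence of the mixture from the first distribution is at most $1/4$. The total variation distance is then at most $1/4$.

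Every estimator consequently errs by at least $\Delta/2$ with probability at least $3/8$ under one of the laws. An interval with coverage $3/4$ contains both values with probability at least $1/4$ under the first law. It suffices to give three such comparisons, with gaps of order $n_A^{-1/2}$, $n_B^{-1/2}$ and the second term of (1).

**A family of laws.** Put $k=s-1$ and $\ell=\lfloor(d-1)/k\rfloor\ge d/(2s)$. Form $k$ blocks of $\ell$ non-intercept coordinates. Under a base law $\mu$, choose one block uniformly, fill it with independent random signs, and set all other non-intercept coordinates to zero.

For $j\in\{1,\dots,\ell\}^k$, let $u_j(x)$ be the sum over $m$ of coordinate $j_m$ in block $m$. Then $u_j\in\{-1,1\}$, $E_\mu u_j=0$, and
$$E_\mu u_ju_{j'}=H/k,\qquad H=\#\{m:j_m=j_m'\}.$$

For $\lambda,\omega\in[0,1/4]$, define $P_{j,\lambda,\omega}$ as follows. Draw $X$ from $(1+\omega u_j)\mu$. Given $X$, generate sample membership, treatment and binary potential outcomes independently, with
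$$P(I_A=1\mid X)=\frac{n_A}N,\qquad P(I_B=1\mid X)=q\,\frac{1-\lambda u_j}{1+\omega u_j},\qquad P(T=1\mid X)=\frac12,$$
$$g_0=\frac14,\qquad g_1=\frac12+\frac{\lambda u_j}{2(1-\lambda u_j)}.$$
The two inclusion probabilities sum to at most $5/6$, so the samples can be taken disjoint. Also $w_t\in[6/5,10/3]$ and $g_1\in[2/5,2/3]$.

Every function of $u_j$ is affine in $u_j$, so it is a linear predictor with at most $s$ nonzero coefficients. The required predictors, and hence their coefficients, are bounded by $\log10<\Lambda$. Using $u_j^2=1$, we find
$$\theta_0=\frac14+\frac{\lambda(\lambda+\omega)}{2(1-\lambda^2)}.\tag{S7}$$
Assumption 3 holds with $h=1$ and $c_0=1/5$. All these laws therefore belong to $\mathcal P_0(s)$.

**The second term of (1).** Let $P_0$ be the law with $\lambda=\omega=0$. The probability of being unsampled is constant over the family. The likelihood ratio of one unit's observed data with respect to $P_0$ is
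$$1+u_j(X)W,\qquad W=\omega I_A+\lambda I_B\{T(2Y-1)-1\}.$$
Under $P_0$, $W$ is independent of $X$, and $NEW^2=n_A\omega^2+\tfrac32n_B\lambda^2$.

Mix uniformly over $j$. For two independent indices, $H$ is binomial with parameters $k$ and $1/\ell$. With $x=NEW^2/k$,
$$1+\chi^2=E\Big(1+\frac{H}{k}EW^2\Big)^N\le Ee^{xH}\le\exp(ke^x/\ell).$$
Choose
$$\lambda^2=\frac\kappa{16}\Big(1\wedge\frac D{n_B}\Big),\qquad\omega^2=\frac\kappa{16}\Big(1\wedge\frac D{n_A}\Big).$$
Since $s\le2k$, we have $x\le5\kappa L/16\le\kappa L/2$. Also $k/\ell\le2s^2/d\le2\Lambda^{-\kappa}$. Hence $\chi^2\le\exp(2\Lambda^{-\kappa/2})-1\le1/4$ for large $\Lambda$. By (S7), the gap is at least
$$\frac{\lambda(\lambda\vee\omega)}2=\frac\kappa{32}\Big(1\wedge\frac D{n_B}\Big)^{1/2}\Big(1\wedge\frac D{n_*}\Big)^{1/2}.$$

**The term $n_A^{-1/2}$.** Fix $j$ and compare $P_{j,1/4,0}$ with $P_{j,1/4,\omega}$, where $\omega=1/(4\sqrt{n_A})$. The one-unit likelihood ratio is $1+\omega I_Au_j$, so $\chi^2\le e^{1/16}-1<1/4$. By (S7), the gap is at least $\omega/8$.

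**The term $n_B^{-1/2}$.** Compare $P_0$ with the same law modified so that $g_1\equiv(1+y)/2$, where $y=1/(4\sqrt{n_B})$. This law also belongs to $\mathcal P_0(s)$. The one-unit likelihood ratio is $1+yI_BT(2Y-1)$, so $\chi^2\le e^{1/32}-1<1/4$. The gap is $y/2$.

The largest of the three gaps is at least $\kappa R/64$, which completes the proof. ∎
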